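# How far can the Desrochers–Laporte subtour elimination constraints be generalized?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Desrochers–Laporte (DL) inequalities for the asymmetric traveling salesman problem link arc variables with node positions, and they imply the clique constraints on two nodes. Bektaş and Gouveia (2014) found linear analogues for three nodes and conjectured that larger sets have none. We prove their conjecture: with $n$ nodes in total, the clique constraint on $k$ nodes is a facet of their $k$-node polyhedron whenever $4\le k\le n-2$. We then study valid inequalities that are linear in the positions and have degree at most $D$ in the arc variables. For $2\le k\le n-2$, the positions can take part in a nonnegative combination giving a $k$-node clique constraint if and only if $D\ge\lfloor\min\{k,n-k\}/2\rfloor$. For fixed $\varepsilon>0$ and $D\le(1/8-\varepsilon)n$, every system of such inequalities whose linearization implies all clique constraints has exponential size, whereas $O(n^3)$ inequalities suffice for $D=\lfloor n/2\rfloor$. In contrast, the three-node 2PATH inequalities of Bektaş and Gouveia have linear generalizations to any number of nodes.

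*Keywords:* Asymmetric traveling salesman problem; Miller–Tucker–Zemlin constraints; Polynomial inequalities; Facets; Lower bounds

## 1. Introduction

Consider the complete loop-free digraph on $V=\{1,\dots,n\}$, where $n\ge5$, node 1 is the depot and $V_1=V\setminus\{1\}$. The asymmetric traveling salesman problem (ATSP) asks for a cheapest Hamiltonian circuit, or *tour*. Most formulations start from binary arc variables and the assignment constraints

$$\sum_{j\ne i}x_{ij}=\sum_{j\ne i}x_{ji}=1\qquad\forall i\in V.\tag{1.1}$$

We call a binary solution of (1.1) a *cover*. It is a set of disjoint circuits that together visit every node.

Write $x(S:T)$ for the sum of the variables of the arcs from $S$ to $T$, and let $x(S)=x(S:S)$ and $\bar S=V\setminus S$. Dantzig, Fulkerson and Johnson (1954) exclude subtours by the CLIQUE inequalities

$$s_S(x):=|S|-1-x(S)\ge0\qquad\forall S\subseteq V_1,\ |S|\ge2.\tag{1.2}$$

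On any cover, $s_S+1$ is the number of arcs entering $S$.

### 1.1. The Desrochers–Laporte inequalities and their generalizations

Miller, Tucker and Zemlin (1960) exclude subtours by means of position variables. Throughout this paper, $u_i\in\{0,\dots,n-2\}$ is the number of nodes that the tour visits strictly between the depot and $i\in V_1$. Desrochers and Laporte (1991) strengthened the original constraints to

$$u_i-u_j+(n-1)x_{ij}+(n-3)x_{ji}\le n-2.\tag{1.3}$$

Adding (1.3) for $(i,j)$ and $(j,i)$ gives the CLIQUE inequality for $\{i,j\}$.

Sherali and Driscoll (2002) proposed three-node inequalities that are linear in $u$ and quadratic in $x$. Dietz, Adams and Yang (2022) derive further linear and quadratic strengthenings by conditional logic, and Angulo and Morán (2024) study parametric versions of (1.3).

Bektaş and Gouveia (2014) asked whether generalizations of (1.3) in the $(x,u)$ space can imply all CLIQUE inequalities. For a $k$-set $S\subseteq V_1$, they study the convex hull $\mathcal P^k_{DL}$ of the vectors $(x,u)$, indexed by the arcs and nodes within $S$, such that:

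- $x$ is binary, with at most one arc entering and one arc leaving each node;
- $0\le u_i\le n-2$ for all $i\in S$;
- $u_j=u_i+1$ whenever $x_{ij}=1$.

In such a vector, $x$ divides $S$ into disjoint paths. The polyhedron is full-dimensional, since it contains $\{0\}\times[0,n-2]^S$ and, for each arc, a point using only that arc.

For $k=3$ they found linear inequalities that add up to CLIQUE, and others, named 2PATH, that add up to a lifted circuit inequality. For $k=4$ they showed that CLIQUE is a facet, so that it cannot be decomposed in this way. They conjectured that the same holds for larger sets and that both three-node constructions are exceptions.

### 1.2. Motivation and results

The conjecture concerns linear inequalities in the variables of $S$. It leaves open whether variables outside $S$, or nonlinear terms like those of Sherali and Driscoll, can do better. We therefore define an *inequality of degree $D$* to be an inequality

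$$f(x,u)=\sum_{i\in V_1}\gamma_iu_i+p(x)\ge0\tag{1.4}$$

that holds for all tours, where $p$ is a real polynomial of degree at most $D$ in all the arc variables. As $\sum_i u_i$ is the same for every tour, we say that (1.4) *involves the positions* if the $\gamma_i$ are not all equal.

A finite system of inequalities $f_j\ge0$ *implies* the CLIQUE inequality for $S$ if

$$s_S=\lambda_0+\sum_j\lambda_jf_j\quad\text{on all tours, for some }\lambda\ge0.\tag{1.5}$$

This includes implication by a linearized model. Indeed, replace each nonlinear monomial by a new variable and add any equations valid for all tours. If the resulting linear program satisfies $s_S\ge0$, then Farkas' lemma gives (1.5). Note that in (1.5) we must have $\lambda_0=0$, and every $f_j$ with $\lambda_j>0$ must vanish on all tours with $s_S=0$.

Our results are the following.

- **Degree.** For $2\le k\le n-2$, an inequality involving the positions can be used in (1.5) for a $k$-set exactly when degree $\lfloor\min\{k,n-k\}/2\rfloor$ is allowed (Proposition 3). The same argument proves the facet conjecture for $4\le k\le n-2$ (Proposition 4).
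- **Size.** For $D\ge1$ and $4D+2\le k\le n-4D-2$, implying CLIQUE for all $k$-sets takes at least $\binom{n-1}{k}/\binom{n-1}{4D+1}$ inequalities of degree $D$ (Proposition 5). A system of polynomial size that implies all of (1.2) thus needs degree at least $(1/8-o(1))n$. Degree $\lfloor n/2\rfloor$ suffices (Proposition 6).
- **Lifted circuits.** The 2PATH inequalities are not an exception. For every $3\le k\le n-1$, some lifted circuit inequality on $k$ nodes is the sum of two linear inequalities involving the positions (Proposition 2).

The closest lower bound that we know is due to Kaibel and Weltge (2015). They show that an integer linear formulation of the ATSP in the $x$ variables alone needs $2^{\Omega(n)}$ inequalities. Our size bound assumes the stronger requirement of implying (1.2), but it permits the positions and all monomials up to a degree linear in $n$ as additional variables. It cannot follow from a bound on extension complexity, because the flow formulation of Wong (1980) implies (1.2) with $O(n^3)$ inequalities.

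Section 2 gives the constructions. Sections 3 and 4 prove the bounds on degree and size, and Section 5 concludes.

## 2. Generalized inequalities for any number of nodes

### 2.1. CLIQUE inequalities

Fix a node set $S$ with $k\ge2$ nodes. For distinct $a,b\in S$, let $X^t_{ab}$ be the sum, over all elementary $t$-arc paths from $a$ to $b$ within $S$, of the product of the arc variables of the path. Put $\rho=(k-1)/2$ and

$$g_i^S(x)=\sum_{t=1}^{\lfloor k/2\rfloor}\min\{1,\rho-t+1\}\sum_{a\in S\setminus\{i\}}\left(X^t_{ai}-X^t_{ia}\right).$$

Suppose that $x$ divides $S$ into paths, and that $i$ has $\pi$ nodes before it and $\pi'$ nodes after it on its path. Then

$$g_i^S=\min\{\rho,\pi\}-\min\{\rho,\pi'\}.\tag{2.1}$$

If there is a single path, then $\pi+\pi'=2\rho$, and hence $g_i^S=\pi-\rho=\rho-\pi'$.

**Proposition 1.** *For $S\subseteq V_1$ and distinct $i,j\in S$, every tour satisfies*

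$$u_i-u_j-g_i^S(x)+g_j^S(x)\le(n-2)\,s_S(x).\tag{2.2}$$

*The inequalities for $(i,j)$ and $(j,i)$ add up to a positive multiple of the CLIQUE inequality for $S$.*

**Proof.** If $s_S=0$, the tour traverses $S$ as one path. Then $u_i-g_i^S$ is the same for all $i\in S$, and both sides of (2.2) vanish. Otherwise $s_S\ge1$, and it suffices to note that (2.1) gives

$$0\le u_i-\pi\le u_i-g_i^S\le u_i+\pi'\le n-2$$

for every $i\in S$. The left-hand sides for $(i,j)$ and $(j,i)$ cancel. □

For $k=2$, (2.2) is the DL inequality (1.3). For $S=\{i,a,j\}$ it reads

$$u_i-u_j+(n-1)(x_{ia}+x_{aj})+(n-3)(x_{ja}+x_{ai})+nx_{ij}+(n-4)x_{ji}\le2n-4,$$

which is inequality (3.1) of Bektaş and Gouveia (2014). For four and five nodes it is quadratic.

### 2.2. 2PATH inequalities

Let $S=K\cup\{i,j\}\subseteq V_1$ have $k\ge3$ nodes, where $K=\{a_1,\dots,a_{k-2}\}$. Define

$$\begin{aligned}\Lambda&=k-1-x(K)-x(\{i\}:K)-x(K:\{j\})-2x_{ij}-x_{ji},\\ \Gamma&=u_i-u_j+k-1-(k-2)x_{ij}-kx_{ji}.\end{aligned}$$

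The inequality $\Lambda\ge0$ arises from the lifted three-node circuit inequality by replacing one node with a clique, an operation due to Balas and Fischetti (1993). What is new here is its decomposition.

**Proposition 2.** *The inequality $\Lambda\ge0$ is a sequential lifting of the inequality that allows at most $k-1$ arcs of the circuit $(i,a_1,\dots,a_{k-2},j,i)$. The two linear inequalities*

$$-(n-k-1)\Lambda\le\Gamma\le(n-1)\Lambda\tag{2.3}$$

*are valid for $\mathcal P^k_{DL}$ and add up to a positive multiple of it. It is not a facet of $\mathcal P^k_{DL}$.*

**Proof.** Take one of the vectors defining $\mathcal P^k_{DL}$. If $x_{ij}=1$, then $\Lambda=k-3-x(K)\ge0$ and $\Gamma=0$. If $x_{ij}=0$, the selected arcs that appear in $\Lambda$ divide $S$ into $\Lambda+1$ paths, so again $\Lambda\ge0$. If moreover $x_{ji}=1$, then $\Gamma=0$.

It remains to check (2.3) when $x_{ij}=x_{ji}=0$. Then $i$ starts one of these paths, $j$ ends one, and $-(n-k-1)\le\Gamma\le n+k-3$. There are three cases.

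1. If $\Lambda=0$, then $u_j=u_i+k-1$ and $\Gamma=0$.
2. If $\Lambda=1$ and $i,j$ lie on the same path, then $\Gamma<k-1$. If they lie on different paths, these have $k-2$ arcs in total, so $u_i-u_j\le n-k$ and $\Gamma\le n-1$.
3. If $\Lambda\ge2$, then $\Gamma\le n+k-3\le2(n-1)$.

This proves (2.3), and the two inequalities add up to $(2n-k-2)\Lambda\ge0$. The face $\Lambda=0$ also satisfies the independent equation $\Gamma=0$, so it is not a facet.

We turn to the lifting. As $\Lambda\ge0$ is valid, it suffices to order the chords so that each lies in a set of disjoint paths with $\Lambda=0$ whose other arcs are circuit arcs or earlier chords.

1. For $(i,j)$, add the path $a_1,\dots,a_{k-2}$.
2. If $k\ge4$, take $(a_{k-2},a_1)$ next, using $(i,j)$ and the path $a_2,\dots,a_{k-2},a_1$. From now on $K$ can be traversed cyclically from any node.
3. For $(i,a)$ or $(a,j)$ with $a\in K$, join a traversal of $K$ to the arc $(j,i)$.
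4. For a remaining chord $(a,b)$ within $K$, go cyclically from the successor of $a$ to the predecessor of $b$. Continue through $j,i$, go from the successor of $b$ to $a$, and end at $b$.
5. For $(j,a)$ or $(a,i)$, which have coefficient zero, join a traversal of $K$ to the arc $(i,j)$. □

For $k=3$, (2.3) gives exactly the 2PATH inequalities (3.5) and (3.6) of Bektaş and Gouveia (2014). They report that a computed list for one small value of $n$ contains all lifted four-node circuit inequalities. By Proposition 2, the facets of $\mathcal P^4_{DL}$ omit at least one of these for every $n\ge5$.

## 3. Polyhedral results for larger sets

### 3.1. The degree of precedence relations

On a circuit, let $d(a,b)$ be the number of arcs from $a$ to $b$. Our first lemma is a symmetrization argument in the spirit of Minsky and Papert (1969).

**Lemma 1.** *Let $a,b$ be distinct nodes of a complete digraph on $N$ nodes, and let $p$ have degree at most $D$ in the arc variables. The average of $p$ over the Hamiltonian circuits with $d(a,b)=t$ is the same for all integers $t$ with $D<t<N-D$.*

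**Proof.** We may assume that $p$ is the product of the variables of a set $M$ of at most $D$ arcs. The circuits with $d(a,b)=t$ correspond to the $(N-2)!$ bijections $\phi$ from the nodes to $\mathbb Z_N$ with $\phi(a)=0$ and $\phi(b)=t$. A circuit contains $M$ if and only if $\phi(j)=\phi(i)+1$ for all $(i,j)\in M$.

By inclusion–exclusion, the number of circuits containing $M$ is $\sum_F(-1)^{|F|}h_F(t)$. Here $F$ ranges over sets of unordered node pairs, and $h_F(t)$ counts all maps $\phi$ that satisfy the above equations and have $\phi(i)=\phi(j)$ for $\{i,j\}\in F$.

If $a$ and $b$ are connected in the undirected graph $M\cup F$, an elementary path between them forces $t$ to be congruent modulo $N$ to an integer in $[-D,D]$. Thus $h_F(t)=0$. Otherwise, translating $\phi$ on the component of $b$ shows that $h_F(t)$ does not depend on $t$. □

For a Hamiltonian path, let $v_{ab}=1$ if $a$ comes strictly before $b$, and $v_{ab}=0$ otherwise.

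**Lemma 2.** *Let $f$ be an affine function of the $v_{ab}$, defined on the Hamiltonian paths of a set of $k\ge2$ nodes. Then $f$ agrees with a polynomial of degree at most $\lfloor k/2\rfloor$ in the arc variables. If it agrees with a polynomial of smaller degree, it is constant.*

**Proof.** Close each path into a circuit on $N=k+1$ nodes through a new node $o$. The arc variables at $o$ are affine functions of the others. The matrix given by $\delta_{ab}=d(a,b)-N/2$ for $a\ne b$, with zero diagonal, is antisymmetric and has zero row sums. With the path polynomials taken on all $N$ nodes,

$$\delta_{ab}=\sum_{t=1}^{\lfloor k/2\rfloor}\left(t-\frac N2\right)\left(X^t_{ab}-X^t_{ba}\right),\qquad v_{ab}=\frac12-\frac{\delta_{oa}+\delta_{ab}+\delta_{bo}}N.\tag{3.1}$$

The second identity holds because $d(o,a)+d(a,b)+d(b,o)$ equals $N$ if $v_{ab}=1$ and $2N$ otherwise. This proves the first claim.

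By (3.1), $f=c_0+\sum_{a,b}\eta_{ab}\delta_{ab}$ for a fixed antisymmetric matrix $\eta$ with zero row sums, since each triangle $(o,a,b)$ contributes such a matrix. If $f$ is not constant, then some $\eta_{ab}\ne0$.

Average over the circuits with $d(a,b)=t$, and put $\tau=t-N/2$. For $c,e\notin\{a,b\}$, symmetry and the zero row sums of $\delta$ show that $\delta_{ce}$, $\delta_{ac}$ and $\delta_{bc}$ have averages $0$, $-\tau/(N-2)$ and $\tau/(N-2)$. Using the zero row sums of $\eta$, the average of $f$ is

$$c_0+\frac{2N}{N-2}\,\eta_{ab}\,\tau.$$

This differs at $t=D+1$ and $t=D+2$. If $D<\lfloor k/2\rfloor$, then $N\ge2D+3$, so both values of $t$ lie in the range of Lemma 1. Hence $f$ agrees with no polynomial of degree at most $D$. □

### 3.2. The exact degree and the facet conjecture

**Proposition 3.** *Let $S\subseteq V_1$ have $k$ nodes, $2\le k\le n-2$, and let $D^*=\lfloor\min\{k,n-k\}/2\rfloor$.*

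*(a) There are two inequalities of degree $D^*$, both involving the positions, that add up to a positive multiple of the CLIQUE inequality for $S$.*

*(b) If $\deg p<D^*$ and $\gamma u+p(x)=0$ on all tours with $s_S=0$, then all $\gamma_i$ are equal. Hence no inequality of degree below $D^*$ that involves the positions has a positive multiplier in (1.5).*

**Proof.** The tours with $s_S=0$ correspond to the pairs $(P,Q)$ of Hamiltonian paths of $S$ and $\bar S$.

(a) If $k\le n-k$, use Proposition 1. Otherwise, note that by (2.1) the depot is followed on $Q$ by $(n-k-1)/2-g_1^{\bar S}$ nodes. Therefore

$$R=\sum_{i\in S}u_i-\binom k2-k\left(\frac{n-k-1}2-g_1^{\bar S}(x)\right)$$

vanishes on all tours with $s_S=0$. For a sufficiently large constant $C$, the inequalities $Cs_S\pm R\ge0$ have the required properties.

(b) When one of $P,Q$ is fixed, every arc variable of the tour is an affine function of the arc variables of the other path.

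First fix $Q$. For $i\in S$, the position $u_i$ is a constant plus $\sum_{a\in S}v_{ai}$, and the other positions are constant. By Lemma 2, $\gamma u=-p(x)$ does not depend on $P$. Exchanging two consecutive nodes $i,j$ of $P$ then gives $\gamma_i=\gamma_j$. Since $\sum_i u_i$ is constant, we may subtract this common value from all entries of $\gamma$ and assume that $\gamma=0$ on $S$.

Now fix $P$, and let $v$ refer to $Q$. For $i\in\bar S\setminus\{1\}$,

$$u_i=\sum_{a\in\bar S}v_{ai}-\sum_{a\in\bar S}v_{a1}-1+n\,v_{i1}.$$

By Lemma 2, $\gamma u$ does not depend on $Q$. Its values on two tours that begin with $1,i,P$ and $1,P,i$, and agree afterwards, differ by $k\gamma_i$. Thus $\gamma_i=0$. □

**Proposition 4.** *Let $S\subseteq V_1$ have $k$ nodes.*

*(a) If $4\le k\le n-2$, the CLIQUE inequality defines a facet of $\mathcal P^k_{DL}$.*

*(b) If $2\le k\le n-2$, it defines a facet of the convex hull of the vectors $(x,u)$ of all tours if and only if $4\le k\le n-4$.*

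**Proof.** (a) Let $\gamma u+\alpha x=\beta$ hold on the face. The face contains every Hamiltonian path of $S$ with the labels $u_i=\theta+\sum_av_{ai}$, for $\theta=0$ and $\theta=1$. Hence $\sum_i\gamma_i=0$.

As $\lfloor k/2\rfloor\ge2$, Lemma 2 shows that $\gamma u$ is constant on these points for $\theta=0$. Exchanging consecutive nodes shows that all $\gamma_i$ are equal, so $\gamma=0$.

Deleting any arc from a Hamiltonian circuit of $S$ now leaves $\alpha$-weight $\beta$. Thus every arc has coefficient $\beta/(k-1)$, and the equation is a multiple of $s_S=0$.

(b) We use the known fact that (1.2) defines a facet of the ATSP polytope when $4\le k\le n-4$ (see Grötschel & Padberg, 1985). In this range, Proposition 3(b) shows that an affine function vanishing on the face agrees on all tours with an affine function of $x$ alone. It therefore agrees with a multiple of $s_S$, as required.

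For the other values of $k$ we have $D^*=1$. Proposition 3(a) gives an affine function $\gamma u+p(x)$, with $\gamma$ not constant, that vanishes on the face. If the face were a facet, this function would be a multiple of $s_S$ on all tours. The nonconstant function $\gamma u$ would then be affine in $x$, contradicting Lemma 2 on the $n-1\ge4$ nodes of $V_1$. □

The condition $n\ge k+2$ in (a) is necessary, because for $n=k+1$ the sum of the labels is constant on the face. The four-node result of Bektaş and Gouveia (2014, Proposition 7) should accordingly be read with $n\ge6$.

## 4. Projection results: the number of inequalities

Section 3 does not rule out a small nonlinear system that implies all CLIQUE inequalities without using the positions. Nor can one simply argue that a polynomial vanishes on few CLIQUE faces. For example, $x_{ab}x_{ce}$ vanishes on the face of every set that contains $a,c$ and avoids $b,e$. We will count only those sets for which a polynomial also detects a solution with two subtours.

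In any complete digraph, an *$S$-split* is a cover consisting of one circuit on $S$ and one on its complement. A polynomial is *tight for $T$* if it vanishes on every Hamiltonian circuit that enters $T$ exactly once.

### 4.1. Polynomials on covers

The exchanges in the next lemma are those of Kaibel and Weltge (2015, Lemma 2).

**Lemma 3.** *Let $L=2D+1$. Suppose that two different circuits of a cover $z$ contain distinct nodes $a_1,\dots,a_L$ and $b_1,\dots,b_L$, respectively, in these cyclic orders. For $I\subseteq\{1,\dots,L\}$, obtain $z^I$ by exchanging the predecessors of $a_t$ and $b_t$ for each $t\in I$. If $|I|$ is odd, the two circuits merge into one. If a polynomial $p$ of degree at most $D$ vanishes at all $z^I$ with $|I|$ odd, then $p(z)=0$.*

**Proof.** A walk from $a_1$ changes circuit at each index of $I$. If $|I|$ is odd, it reaches $b_1$ after one lap and returns to $a_1$ after two, having visited all nodes of both circuits.

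Each coordinate of $z^I$ depends on the membership of at most one index in $I$. So $p(z^I)^2$ has degree less than $L$ in the incidence vector of $I$, which gives

$$\sum_I(-1)^{|I|}p(z^I)^2=0.$$

The odd terms vanish, and hence so do the even terms, including $I=\emptyset$. □

**Lemma 4.** *Suppose that each of $S\cap T$, $S\setminus T$, $T\setminus S$ and $\bar S\cap\bar T$ has at least $2D+1$ nodes. If a polynomial $q$ of degree at most $D$ is tight for $T$ and has the same value $c$ on all $S$-splits, then $c=0$.*

**Proof.** The case $D=0$ is immediate. For $D\ge1$, let $z$ consist of a circuit on $S\cap T$, a circuit on $S\setminus T$, and a circuit on $\bar S$ that visits $T\setminus S$ consecutively. Merging the first two circuits gives an $S$-split. Lemma 3, applied to $q-c$, therefore gives $q(z)=c$.

The cover $z$ enters $T$ exactly once. This property is preserved when we exchange the predecessors of two nodes that are both in $T$ or both outside $T$.

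Choose the nodes $a_t$ in $S\cap T$ and the nodes $b_t$ in $T\setminus S$. For odd $|I|$, the cover $z^I$ has two circuits. Apply Lemma 3 to $z^I$, now with nodes from $S\setminus T$ and $\bar S\cap\bar T$. Its odd exchanges are Hamiltonian circuits entering $T$ once, so $q(z^I)=0$. A last application of Lemma 3 gives $q(z)=0$. □

We next reduce an arbitrary polynomial to the situation of Lemma 4 by taking differences. This step is analogous to the maximal-monomial argument of Nisan and Smolensky for Boolean functions (see Buhrman & de Wolf, 2002).

**Lemma 5.** *Let $4D+2\le k\le n-4D-2$, and let $S$ be a $k$-subset of $V_1$. Let $p$ have degree at most $D$ and be nonzero at some $S$-split. Then there is a polynomial $\Phi_S(T)$ of degree at most $4D+1$ in the incidence vector of $T\subseteq V_1$ such that $\Phi_S(S)\ne0$, and $\Phi_S(T)=0$ for every $k$-set $T\ne S$ for which $p$ is tight.*

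**Proof.** *The contraction.* Given four distinct nodes $a,b,c,e$, replace them by one node that inherits the entering arcs of $a$ and the leaving arcs of $e$. For a vector $z$ on the smaller digraph, let $z^+$ and $z^-$ be obtained by expanding this node into the paths $a,b,c,e$ and $a,c,b,e$. Define

$$p'(z)=p(z^+)-p(z^-).$$

Monomials with no arc between two of the four nodes cancel. In every other monomial, at least one variable is replaced by a constant. Thus the degree drops by at least one. Moreover, if $p$ is tight for a set $T$ containing all or none of the four nodes, then $p'$ is tight for the image of $T$.

*Reduction to a constant.* Any two $S$-splits are connected by a sequence of exchanges of consecutive nodes. Suppose that $p$ is not constant on the $S$-splits and that both sides have at least five nodes. Then some such exchange changes its value. The two splits concerned have the form $z^+$ and $z^-$, for four nodes on one side of $S$ and a split $z$ of the smaller digraph. Hence $p'(z)\ne0$.

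Repeat this step as long as the polynomial is not constant on the splits. A step is needed only while the degree is positive. At that point at most $D-1$ steps have been made, so each side still has at least $4D+2-3(D-1)\ge5$ nodes.

After $r\le D$ steps we obtain a polynomial $q$ of degree at most $D'=D-r$ that is a nonzero constant on the splits. Let $U$ be the set of original nodes involved in contractions, so that $|U|\le4r$. Let $k_1,k_2$ be the sizes of the images of $S,\bar S$, and put

$$\mu=\min\{k_1,k_2\}\ge4D+2-3r\ge2D'+2.$$

*The polynomial $\Phi_S$.* Let $p$ be tight for a $k$-set $T\ne S$ with $T\cap U=S\cap U$. Every contracted quadruple lies on one side of $T$, so $q$ is tight for the image of $T$. Put $h=|S\setminus T|\ge1$. In the contracted digraph, the four sets of Lemma 4 have sizes $k_1-h$, $h$, $h$ and $k_2-h$. In particular $h\le\mu$. By Lemma 4, one of these sizes is at most $2D'$. Therefore

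$$1\le h\le2D'\quad\text{or}\quad\mu-2D'\le h\le\mu.$$

It follows that

$$\Phi_S(T)=\mathbf 1[T\cap U=S\cap U]\ \prod_{t=1}^{2D'}\bigl(|S\setminus T|-t\bigr)\prod_{t=\mu-2D'}^{\mu}\bigl(|S\setminus T|-t\bigr)$$

vanishes on all the required sets. It is nonzero at $S$ because $\mu>2D'$. Its degree is at most $4r+2D'+(2D'+1)=4D+1$. □

### 4.2. The lower bound

We define the *size* of a system as the number of its inequalities, not counting inequalities in $x$ alone that hold for every cover. Thus products of variable bounds and assignment constraints, as used in reformulation–linearization, are free. The proof ends with the linear independence method, in the form used by Alon, Babai and Suzuki (1991).

**Proposition 5.** *Let $D\ge1$ and $4D+2\le k\le n-4D-2$. A system of inequalities (1.4) of degree $D$ and size $m$ implies the CLIQUE inequalities of at most $m\binom{n-1}{4D+1}$ sets of $k$ nodes. If it implies all of them, then*

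$$m\ge\binom{n-1}{k}\Big/\binom{n-1}{4D+1}.\tag{4.1}$$

**Proof.** Reversing a tour replaces $x$ by its transpose $x^{\mathsf T}$ and $u_i$ by $n-2-u_i$. For each inequality $f=\gamma u+p(x)\ge0$ of the system, put

$$\hat f(x)=\frac12\Big(p(x)+p(x^{\mathsf T})+(n-2)\sum_i\gamma_i\Big).$$

On a tour, this is the average of $f$ over the two orientations, so it is nonnegative. It has degree at most $D$.

Suppose that (1.5) holds for a $k$-set $S$. Since $s_S$ is invariant under reversal,

$$s_S=\sum_j\lambda_j\hat f_j\tag{4.2}$$

on all tours, and each $\hat f_j$ with $\lambda_j>0$ is tight for $S$. By Lemma 3, (4.2) also holds at every $S$-split, where $s_S=-1$. So some $\hat f_j$ with $\lambda_j>0$ is negative at an $S$-split. The corresponding inequality counts towards the size, since the transpose of a cover is a cover. Assign $S$ to this inequality.

Let $\mathcal F$ be the family of sets assigned to one inequality $f_j$. The polynomial $\hat f_j$ is tight for every member of $\mathcal F$. For each $S\in\mathcal F$, Lemma 5 therefore gives a polynomial $\Phi_S$ that is nonzero at $S$ and zero on the rest of $\mathcal F$. These are linearly independent functions on the $k$-subsets of $V_1$.

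Put $\ell=4D+1\le k$. On $k$-sets $T$, we have for $|I|\le\ell$

$$\binom{k-|I|}{\ell-|I|}\mathbf 1[I\subseteq T]=\sum_{J\supseteq I,\ |J|=\ell}\mathbf 1[J\subseteq T].$$

All the $\Phi_S$ thus lie in the span of $\binom{n-1}{\ell}$ functions. Hence $|\mathcal F|\le\binom{n-1}{\ell}$, and summing over the inequalities completes the proof. □

We note three consequences.

- Take $k=\lfloor(n-1)/2\rfloor$. For fixed $0<\delta<1/8$ and $D\le\delta n$, implying all CLIQUE inequalities requires size at least $2^{(1-H(4\delta)-o(1))n}$, where $H$ is the binary entropy function. For $D=o(n)$ the bound is $2^{n-o(n)}$, which the system (1.2) itself attains.
- For fixed $D\ge1$ and $k\ge4D+2$, the $k$-node CLIQUE inequalities alone require size $\Omega(n^{k-4D-1})$.
- The bound remains true if (1.4) also has linear terms in the precedence variables of Gouveia and Pires (1999). Each such variable averages to $1/2$ over the two orientations, and the rest of the proof is unchanged.

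### 4.3. A compact system of linear degree

The flow formulation of Wong (1980) shows that the range of degrees in Proposition 5 is best possible up to a constant factor.

**Proposition 6.** *There is a system of $O(n^3)$ inequalities of degree $\lfloor n/2\rfloor$ that implies all CLIQUE inequalities.*

**Proof.** For $r\in V_1$, let $y^r_{ij}$ indicate that the tour uses $(i,j)$ on its way from the depot to $r$. It equals $x_{ij}$ if $i=1$ or $j=r$, and it equals zero if $j=1$ or $i=r$.

In the remaining cases $y^r_{ij}=x_{ij}v_{ir}$. When $x_{ij}=1$, we can evaluate $v_{ir}$ on the path of $n-2$ nodes obtained by deleting the depot and contracting $(i,j)$. By Lemma 2, $y^r_{ij}$ agrees on tours with a polynomial of degree at most $1+\lfloor(n-2)/2\rfloor=\lfloor n/2\rfloor$.

Take the inequalities $0\le y^r_{ij}\le x_{ij}$, written with these polynomials. For $r\in S$, flow conservation gives

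$$s_S=(x-y^r)(\bar S:S)+y^r(S:\bar S)$$

on all tours, which has the form (1.5). □

## 5. Conclusions

The DL inequalities and the three-node inequalities of Bektaş and Gouveia are the two linear members of the family (2.2). Its degree $\lfloor k/2\rfloor$ cannot be lowered for $k\le n/2$, even with variables from outside the set. This explains why their linear construction for CLIQUE stops at three nodes, although the 2PATH construction continues. Nonlinear terms in the arc variables give a compact model implying all CLIQUE inequalities only when the degree is linear in $n$.

Our lower bounds concern exact implication, with the positions entering linearly. They do not cover products of position and arc variables. That case remains open, as does the least degree of a compact system, which lies between $(1/8-o(1))n$ and $n/2$.
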